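# Manifolds in a random landscape of large but finite dimension: excess of minima and the cost of a stable Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the Fyodorov–Le Doussal formula for the annealed complexity of local minima of a lattice elastic manifold, of internal dimension $d\le3$ and side $L$, in a Gaussian medium of finite dimension $N$. Below the Larkin mass the formula is a strict underestimate for every $N$ and $L$. For large $N$, at fixed elastic constant and at a fixed distance below the Larkin mass, the error equals $\max\{(NL^d)^{-1/2},N^{-4/(8-d)}\}$ up to a factor $\ln N$, uniformly in $L$. In infinite volume the exponents are thus $4/7$, $2/3$ and $4/5$. They come from a large deviation law for the block band Hessian. For large $N$ and $L$, the logarithmic cost of pushing the bottom of its spectrum a small distance $s$ into the bulk is of order $N^2s^{3-d/4}$ per site, in place of the cubic law of the Gaussian orthogonal ensemble.

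---

An elastic line or membrane in a quenched random medium has many metastable states. Their mean number can be computed when the embedding dimension $N$ is infinite, and it leads to a bound on the force needed to unpin the system [1]. Here we ask how much of that number the limit $N\to\infty$ misses.

Let $x$ run over the $n=L^d$ sites of a periodic lattice, let $\mathbf u(x)\in\mathbb R^N$, and consider
$$\mathcal H[\mathbf u]=\frac12\sum_{x,y}\mathbf u(x)\cdot(\mu-t\Delta)_{xy}\mathbf u(y)+\sum_xV(\mathbf u(x),x),\qquad t>0 .$$
The potential is centered Gaussian with covariance $NB(|\mathbf u-\mathbf u'|^2/N)\delta_{xx'}$. We take $B$ smooth and nondegenerate as in [4], in units where $4B''(0)=1$. With $\Delta(k)=2\sum_j(\cos k_j-1)$ and $\int_k=n^{-1}\sum_k$, put
$$I_p(m)=\int_k(m-t\Delta(k))^{-p},\qquad \ell(m)=\int_k\ln(m-t\Delta(k)).$$
The Larkin mass $\mu_c$ solves $I_2(\mu_c)=1$. We write
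$$g_c=I_1(\mu_c),\qquad \xi_e=\mu_c+g_c,\qquad \beta=\mu_c-\mu .$$

The counting problem was solved for a single particle in [2] and studied for a string with $N=1$ in [3]. For $N\to\infty$ and $\mu<\mu_c$, Fyodorov and Le Doussal [1] found that the mean number $\overline{\mathcal N_{\rm st}}$ of local minima grows as $e^{Nn\Sigma_{\rm st}}$, where
$$\Sigma_{\rm st}(\mu)=F(\mu)-\ell(\mu),\qquad F(\mu)=\ell(\mu_c)-\beta g_c-\tfrac12\beta^2 .\tag{1}$$
Ben Arous, Bourgade and McKenna [4] proved this limit at fixed $L$. For $L=1$, Fyodorov and Nadal [5] found a correction of order $N^{-1/2}$. Their calculation uses the joint eigenvalue density of the Gaussian orthogonal ensemble (GOE), which is not available for a manifold.

Our aim is to find, for every $L$, the size of the excess
$$\delta_{N,L}(\mu)=\frac{\ln\overline{\mathcal N_{\rm st}}}{NL^d}-\Sigma_{\rm st}(\mu),$$
where both terms are evaluated on the same lattice.

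We begin with the Kac–Rice representation [1,4]. Let $A=-t\Delta$, acting on the site index. Let $W$ be block diagonal, with independent $N\times N$ GOE blocks $W_x$ of density proportional to $e^{-N\operatorname{Tr}W_x^2/4}$. Let $X$ have blocks $\zeta_x\mathbf 1_N$, with $\zeta_x$ independent centered Gaussians of variance $1/N$. Put $K=A+W$; the lower edge of its limiting spectrum is $-\xi_e$. Let $\det_+H$ equal $\det H$ if $H\succ0$ and zero otherwise. Then
$$\frac{\ln\overline{\mathcal N_{\rm st}}}{Nn}=F_N(\mu)-\ell(\mu),\qquad F_N(\mu)=\frac1{Nn}\ln\mathbb E\,{\det}_+(K+X+\mu).$$
Hence $\delta_{N,L}=F_N-F$, which also defines the excess for $\mu\le0$.

Below, $c,C$ are positive constants depending only on $d$ and $t$, and $a\asymp b$ means $cb\le a\le Cb$. The symbol $\operatorname{tr}$ is the trace divided by the size of the matrix.

**Theorem 1.** *For all $N,L,d\ge1$ and $\mu\le\mu_c$,*
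$$\delta_{N,L}(\mu)\ge\frac{(\mu_c-\mu)^2}{N+2}.$$

For $d<4$ the true excess is much larger than $1/N$.

**Theorem 2.** *Fix $d\in\{1,2,3\}$, $t>0$ and $\beta_0>0$. For $N\ge N_0(d,t,\beta_0)$, all $L\ge1$ and all $0\le\mu\le\mu_c-\beta_0$,*
$$\frac{\sigma}{\ln N}\le\delta_{N,L}(\mu)\le\sigma\ln N,\qquad \sigma=\max\big\{(NL^d)^{-1/2},\,N^{-4/(8-d)}\big\}.$$

The excess comes from Hessians that are discarded in [1]: those which are positive although their limiting spectrum is not. They were assigned a weight $e^{-N^2\Phi}$ there, with $\Phi>0$ unspecified. The next result gives the order of this weight for uniform shifts near the edge. Put
$$v(s)=\min\{L^d,\,s^{-d/4}\}.$$

**Theorem 3.** *Fix $d\in\{1,2,3\}$ and $t>0$. There are $N_0,s_1,C_1>0$ such that, for $N\ge N_0$, all $L\ge1$, and $0<s\le s_1$ with $Ns^3v(s)\ge C_1\ln N$,*
$$-\ln\mathbb P(K+\xi_e\succeq s)\ \asymp\ -\ln\mathbb E\,{\det}_+(K+\xi_e-s)\ \asymp\ N^2L^d\,s^3\,v(s).$$

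For $L=1$ this is the cubic tail behind the third-order transition of invariant ensembles [6,7]. For $L\ge s^{-1/4}$ the exponent is $3-d/4$.

The following heuristic, of Altshuler–Shklovskii type [8], explains the exponents. Work on the edge of random band matrices [9] suggests that levels within $s$ of the edge repel each other over a length $s^{-1/4}$. A volume $v(s)$ holds about $Nv(s)s^{3/2}$ of them, and expelling them costs the square of that number. Per site, the cost is $N^2s^3v(s)$, while the gain in the Gaussian weight of $X$ is $N\beta s$. The two balance at $s\sim\sigma$. The value $11/4$ for $d=1$ can also be anticipated from the stochastically stabilized cubic matrix model [10], to which the continuum string is formally related by a Riccati equation. Neither argument is used in the proofs.

**A lower bound for every $N$.** Let $Y_\tau$ be the Brownian motion on block diagonal symmetric matrices for which $Y_1$ has the law of $W+X$. Its Cameron–Martin norm is
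$$\|Q\|_*^2=\sum_x\Big[\frac N2\operatorname{Tr}(Q_x-\operatorname{tr}Q_x)^2+\frac{N^2}{N+2}(\operatorname{tr}Q_x)^2\Big].$$

**Lemma 1.** *For every $H\succ0$, block diagonal $Q\succeq0$ and $\epsilon>0$,*
$$\ln\mathbb E\,{\det}_+(H-Q+Y_\epsilon)\ge\ln\det H-\operatorname{Tr}QH^{-1}-\frac{\|Q\|_*^2}{2\epsilon}.$$

*Proof.* The covariance $\mathbb E(Y_1)_{ab}(Y_1)_{cd}$ is symmetric in all four indices. The derivative $\partial_{ab}\partial_{cd}$ of any minor is antisymmetric in $b,d$. By this cancellation, familiar from Euler characteristic calculations [11], every minor of $H+Y_\tau$ is a martingale. In particular, so are
$$D_\tau=\det(H+Y_\tau),\qquad D'_\tau=\operatorname{Tr}[Q\operatorname{adj}(H+Y_\tau)].$$

Let $q$ be the linear form with $\mathbb E[Y_1q(Y_1)]=Q$. The covariation of $D_\tau$ and $q(Y_\tau)$ is $D'_\tau d\tau$, so $D_\tau q(Y_\tau)+(\epsilon-\tau)D'_\tau$ is a martingale too.

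Let $\mathcal A$ be the event that $H+Y_\tau\succ0$ for all $\tau\le\epsilon$. At the first exit from the positive cone, $D=0$ and $D'\ge0$. Optional stopping therefore gives
$$\mathbb E[D_\epsilon1_{\mathcal A}]=\det H,\qquad \mathbb E[D_\epsilon\, q(Y_\epsilon)1_{\mathcal A}]\le\epsilon\det H\,\operatorname{Tr}QH^{-1}.$$
Shifting the Gaussian measure gives
$$\mathbb E\,{\det}_+(H-Q+Y_\epsilon)\ge e^{-\|Q\|_*^2/2\epsilon}\,\mathbb E\big[D_\epsilon1_{\mathcal A}\,e^{-q(Y_\epsilon)/\epsilon}\big].$$
Now apply Jensen's inequality with the probability density $D_\epsilon1_{\mathcal A}/\det H$. ∎

Theorem 1 is the case $H=A+\mu_c$, $Q=\beta\mathbf 1$, $\epsilon=1$.

**Excess of local minima.** From now on $d\le3$ and $N$ is large. We also assume $L\le N^2$; Section 6 of the Supplementary Material removes this restriction. Define
$$z_N(\xi)=\frac1{Nn}\ln\mathbb E\,{\det}_+(K+\xi).$$
This function is smooth, increasing and concave. Section 1 shows that
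$$F_N(\mu)\le z_N(\xi_*)-\tfrac12(\xi_*-\mu)^2,\qquad\text{where } z_N'(\xi_*)=\xi_*-\mu .\tag{2}$$
Its large-$N$ counterpart is defined for $\xi\ge\xi_e$ by
$$\xi=m+I_1(m),\quad m\ge\mu_c,\qquad z(\xi)=\ell(m)+\tfrac12I_1(m)^2,\qquad g(\xi):=z'(\xi)=I_1(m).$$
For $\mu\le\mu_c$, the maximum of $z(\xi)-\frac12(\xi-\mu)^2$ is attained at $\xi_e$ and equals $F(\mu)$.

Put $\omega=1/(Ns^2v(s))$. Call $s$ *admissible* if $s\le s_0$ and $\omega\le1/(C_0\ln N)$, where $s_0$ is small and $C_0$ is large, depending on $d$ and $t$. An admissible $s$ is at least $N^{-4/5}$. The two main estimates are proved in Sections 2–5.

**Proposition A.** *If $s$ is admissible, then $z_N'(\xi_e-2s)\ge c/\omega$, and $z_N(\xi)\le z(\xi+2s)$ for all $\xi\ge\xi_e$.*

**Proposition B.** *There is $c_2>0$ such that, if $s$ is admissible and $0\le\beta\le c_2/\omega$, then*
$$\delta_{N,L}(\mu)\ge\omega s\big[c\beta^2-C(1+\beta)(\omega+s^{1/12})\big]-\frac{2\ln N}N .$$

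If $\xi_*\ge\xi_e-2s$, Proposition A gives $z_N(\xi_*)\le z(\xi_*+4s)$. Inserting this in (2), we obtain for admissible $s\le\beta/4$ the implication
$$\xi_*\ge\xi_e-2s\quad\Longrightarrow\quad\delta_{N,L}(\mu)\le F(\mu+4s)-F(\mu)\le4s(\beta+g_c).\tag{3}$$

*Proof of Theorem 2.* We allow $-1\le\mu\le\mu_c-\beta_0$. Choose $s$ with $\omega=1/(C_0\ln N)$. The function $Ns^2v(s)$ equals $1$ at $s=\sigma$, and its logarithmic slope lies in $[5/4,2]$. Hence
$$(C_0\ln N)^{1/2}\le s/\sigma\le(C_0\ln N)^{4/5}.$$
Since $\sigma\le N^{-1/2}$, this $s$ is admissible and tends to zero.

If $\xi_*<\xi_e-2s$, concavity gives $\xi_e-\mu\ge z_N'(\xi_*)\ge c/\omega$, which is false for large $N$. So (3) applies. Combining it with Proposition B and $\sigma\ge N^{-4/5}$, we get
$$c\beta_0^2\,\sigma(\ln N)^{-1/2}\le\delta_{N,L}(\mu)\le C\sigma(\ln N)^{4/5}.\tag{4}$$
This is stronger than the claim. ∎

**Cost of a stable Hessian.** To bound $z_N'$ from above we use Proposition B at a large negative $\mu$.

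*Proof of Theorem 3.* Let $s$ be admissible and take $\beta=c_2/\omega\ge c\ln N$. Proposition B gives $\delta_{N,L}\ge c_3\beta s$ for some $c_3\in(0,1)$. Suppose $s'=c_3s/9$ is also admissible. The conclusion of (3) then fails for $s'$, so $\xi_*<\xi_e-2s'$. By concavity,
$$z_N'(\xi_e-2s')\le z_N'(\xi_*)=\xi_*-\mu\le\beta+g_c\le C/\omega .$$
Multiplying $s$ by a constant changes $\omega$ by a bounded factor. Together with Proposition A, this shows that for small $s$ with $Ns^2v(s)\ge C\ln N$,
$$z_N'(\xi_e-s)\asymp Ns^2v(s).\tag{5}$$

Proposition A gives $z_N(\xi_e)\le C$. By Lemma 2 below, $K+\xi_e+2s\succeq s$ with probability at least $1/2$, so $z_N(\xi_e+2s)\ge\ln(s/2)$. Concavity, and (5) at $s$ and $s/2$, now give
$$\ln(s/2)-CNs^3v(s)\le z_N(\xi_e-s)\le C-cNs^3v(s).$$
Thus $-z_N(\xi_e-s)\asymp Ns^3v(s)$ when $C_1$ is large.

Finally, $P=\mathbb P(K+\xi_e\succeq s)$ satisfies
$$(s/2)^{Nn}P\le e^{Nnz_N(\xi_e-s/2)},\qquad e^{Nnz_N(\xi_e-s)}\le C^{Nn}P^{1/2}.$$
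The second inequality follows from Cauchy–Schwarz and $\det_+H\le e^{\operatorname{Tr}H}$. For large $C_1$ the prefactors are absorbed. ∎

We close with depinning. The bound of [1] on the threshold force is $f_c^{\rm st}=(4|B'(0)|\Sigma_{\rm st}(0))^{1/2}$, with $L\to\infty$. Its finite-$N$ version has $\Sigma_{\rm st}(0)+\delta_{N,L}(0)$ in place of $\Sigma_{\rm st}(0)$. By Theorems 1 and 2, for $d\le3$ it exceeds the large-$N$ value at every $N$, by $N^{-4/(8-d)+o(1)}$. This concerns the first-moment bound, not the true threshold. The removal of the logarithms in Theorem 2, the prefactors, and the window $\mu\to\mu_c$ remain open.

---

# SUPPLEMENTARY MATERIAL

Here we prove (2) and Propositions A and B, and then treat $L>N^2$. In Sections 2–5, $L\le N^2$ (so $n\le N^6$), $N$ is large and $s$ is admissible. We put
$$\Lambda=\frac1{s\,v(s)},\qquad\text{so that}\qquad\frac\Lambda N=\omega s,\qquad s^{-1/4}\le\Lambda\le s^{-1}.$$
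All constants can be taken uniform for elastic constants in $[t,2t]$.

## 1. Tools and the trace variables

For $\kappa\le1$, the fraction of modes $k\in(-\pi,\pi]^d$ with $|k|\le\kappa$ is $\asymp\max\{L^{-d},\kappa^d\}$. Hence $cm^{d/2-2}\le I_2(m)\le m^{-2}$ for $m\le1$, and
$$c\le\mu_c\le1,\qquad c\le g_c\le1$$
uniformly in $L$. The function $m+I_1(m)$ has a nondegenerate minimum at $\mu_c$, so $|g'(\xi_e+\eta)|\le C\eta^{-1/2}$ for $\eta>0$. The matrix $(A+m)^{-1}$ has positive entries and row sums $1/m$.

A *weight* is a log-concave function $w(W)\ge0$ of at most polynomial growth with $\mathbb Ew>0$. We write $\langle\cdot\rangle_w=\mathbb E[w\,\cdot\,]/\mathbb Ew$. The function $\det_+$ is log-concave and increasing in the matrix order. We use the following published results.

* **Prékopa [12].** Marginals of log-concave functions are log-concave.
* **Brascamp–Lieb [12].** For any weight, $\operatorname{Var}_wf\le\frac2N\langle\|\nabla f\|_{\rm HS}^2\rangle_w$.
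* **Hargé [13].** For any weight and convex $\Psi$, $\langle\Psi(W-\langle W\rangle_w)\rangle_w\le\mathbb E\Psi(W)$.
* **Slepian [14].** Let $\mathcal X,\mathcal Y$ be continuous centered Gaussian processes on a compact set, with equal variances and $\mathbb E\mathcal X_\psi\mathcal X_{\psi'}\ge\mathbb E\mathcal Y_\psi\mathcal Y_{\psi'}$. For continuous thresholds $a_\psi$, $\mathbb P(\exists\psi:\mathcal X_\psi>a_\psi)\le\mathbb P(\exists\psi:\mathcal Y_\psi>a_\psi)$.
* **Hanson–Wright [15].** Let $h_x$ be independent $\mathcal N(0,\mathbf 1_N/N)$ vectors and $\gamma_{xy}=h_x\cdot h_y-\delta_{xy}$. For a fixed matrix $T$ and $\nu\le1$, $\mathbb P(|\sum T_{xy}\gamma_{xy}|>\nu\|T\|_{\rm HS})\le2e^{-cN\nu^2}$.

**Proof of (2).** By Prékopa's theorem, $\ln\mathbb E_W\det_+(K+X+\mu)$ is concave in $(\zeta_x)$. It is invariant under lattice translations, so it is at most $Nnz_N(\mu+\bar\zeta)$. Here the spatial mean $\bar\zeta$ has variance $1/(Nn)$. Bound $z_N$ by its tangent at $\xi_*$ and integrate over $\bar\zeta$. ∎

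**A converse inequality.** For every function $f\ge0$ and real $\alpha$,
$$\mathbb Ef(W+X)\ge N^{-n}e^{-Nn\alpha^2/2}\,\mathbb Ef(W+\alpha).\tag{6}$$
Indeed, the two laws differ only in the normalized traces of the blocks. These are $\mathcal N(0,2N^{-2}+N^{-1})$ and $\mathcal N(\alpha,2N^{-2})$ respectively. The ratio of these two densities is everywhere at least $(2/(N+2))^{1/2}e^{-N\alpha^2/2}$.

## 2. Soft modes are spread over the volume $v(s)$

For $\psi\in(\mathbb R^N)^n$ let $\rho_x=|\psi_x|^2$. With a small constant $c_1>0$, define
$$\Psi(W)=\max_{|\psi|\le1}\big[c_1\Lambda^{-1}\|\rho\|_\infty-\psi^T(K+\xi_e+s)\psi\big]\ge0 .$$
This function is convex, decreasing and $1$-Lipschitz in $W$. If $P_x$ is the projector on site $x$, then
$$K+\xi_e+s+\Psi\succeq c_1\Lambda^{-1}P_x\qquad\text{for all }x.\tag{7}$$
We shall combine (7) with the fact that $H\succ0$ and $H\succeq aP_x$ imply $\|(H^{-1})_{xx}\|\le1/a$.

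**Lemma 2.** *We have $\mathbb P(\Psi>0)\le N^{-100}$. Moreover, $\langle\Psi\rangle_w\le N^{-40}$ for every increasing weight $w$.*

*Proof.* **Comparison with a linear field.** We adapt Gordon's bound on the GOE norm, see [16]. On the unit sphere set
$$\mathcal X_\psi=-\psi^TW\psi+\sqrt2\sum_x\zeta_x\rho_x,\qquad\mathcal Y_\psi=2\sum_x|\psi_x|\,h_x\cdot\psi_x .$$
The first covariance minus the second is $\frac2N\sum_x(|\psi_x||\psi'_x|-\psi_x\cdot\psi'_x)^2$. This is nonnegative and vanishes for $\psi'=\psi$. At a maximizer defining $\Psi$, the term in $\zeta$ is nonnegative with conditional probability at least $1/2$. By Slepian's inequality it suffices to show, with probability at least $1-N^{-101}$, that
$$\mathcal E(\psi):=\psi^T(A+\xi_e)\psi-\mathcal Y_\psi\ge c_1\Lambda^{-1}\|\rho\|_\infty-s\qquad\text{for all unit }\psi.\tag{8}$$

**The event.** Let $M=(A+\mu_c)^{-1}$ and $S_{xy}=M_{xy}^2\le M_{xy}$. The matrix $S$ is symmetric and stochastic, since $I_2(\mu_c)=1$. Its nearest-neighbour entries are at least $c$, so $1-\hat S(k)\ge c|k|^2$. For $\mathcal G=(1-S+\sqrt s)^{-1}$, the mode count of Section 1 and $d<4$ give
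$$\sum_x\mathcal G_{x'x}^2\le C\int_k(|k|^2+\sqrt s)^{-2}\le C\Lambda.\tag{9}$$
Let $\nu=C(\ln N/N)^{1/2}$. By Hanson–Wright and a union bound, with the required probability,
$$|\gamma_{xy}|\le\nu\ \text{ for all }x,y,\qquad\Big|\sum_{x,y}\mathcal G_{x'x}M_{xy}\gamma_{xy}\Big|\le C\nu\sqrt\Lambda\ \text{ for all }x'.\tag{10}$$
We now deduce (8) from (10).

**Completing the square.** For a potential $\phi$ with $|\phi_x|\le\mu_c/2$, let $M^\phi=(A+\mu_c+\phi)^{-1}$. It has positive entries and norm at most $2/\mu_c$. Completing the square gives
$$\mathcal E(\psi)\ge\sum_x\rho_x(g_c-\phi_x-M^\phi_{xx})-\sum_{x,y}M^\phi_{xy}\gamma_{xy}\sqrt{\rho_x\rho_y}.$$
From $M^\phi=M-M\phi M+M\phi M^\phi\phi M$ we get
$$M^\phi_{xx}\le g_c-(S\phi)_x+C(S\phi^2)_x .$$
Entrywise, $|M^\phi-M|\le M|\phi|M^\phi$. Replacing $M^\phi$ by $M$ in the double sum therefore costs at most
$$C\nu\|\phi\,M\sqrt\rho\|_2\le C\nu^2+C\sum_x\phi_x^2(M\rho)_x .$$
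With $f=(1-S)\rho$ and $\mathcal R=\sum M_{xy}\gamma_{xy}\sqrt{\rho_x\rho_y}$, it follows that
$$\mathcal E(\psi)\ge-\sum_x\phi_xf_x-C\sum_x\phi_x^2(M\rho)_x-C\nu^2-\mathcal R .$$
Since $|f_x|\le C(M\rho)_x$, we may choose $\phi_x=-cf_x/(M\rho)_x$. This yields
$$\mathcal E(\psi)\ge c\mathcal D-C\nu^2-\mathcal R,\qquad\mathcal D=\sum_x\frac{f_x^2}{(M\rho)_x}.\tag{11}$$

**The maximum of $\rho$.** We have $\|f\|_1^2\le C\mathcal D$, $\|f\|_2^2\le C\mathcal D\|\rho\|_\infty$ and $\|\rho\|_2^2\le\|\rho\|_\infty$. Applying (9) to $\rho=\mathcal G(f+\sqrt s\rho)$ gives
$$\|\rho\|_\infty\le C\Lambda(\mathcal D+s).\tag{12}$$

**The noise.** Write
$$\mathcal R=\sum M_{xy}\gamma_{xy}\rho_x-\tfrac12\sum M_{xy}\gamma_{xy}(\sqrt{\rho_x}-\sqrt{\rho_y})^2 .$$
By the same representation of $\rho$ and (10), the first sum is at most $C\nu\sqrt{\Lambda(\mathcal D+s)}$ in absolute value.

Since $\hat M(0)-\hat M(k)\le C(1-\hat S(k))$, the second is at most $C\nu\sum S_{xy}(\sqrt{\rho_x}-\sqrt{\rho_y})^2$ in absolute value. Put $\tilde\rho=\rho+N^{-7}$ and use $4(\sqrt a-\sqrt b)^2\le(a-b)\ln(a/b)$. Then
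$$\sum S_{xy}(\sqrt{\rho_x}-\sqrt{\rho_y})^2\le\sum_xf_x\ln\tilde\rho_x+\frac2N\le C\sqrt{\mathcal D+s}\,\ln N .$$
Thus $|\mathcal R|\le C\nu(\sqrt\Lambda+\ln N)\sqrt{\mathcal D+s}$.

Admissibility gives $\nu^2\Lambda\le Cs/C_0$ and $\nu^2\ln^2N=o(s)$. For large $C_0$, (11) therefore implies $\mathcal E(\psi)+s\ge c(\mathcal D+s)$. With (12), this proves (8).

**Weighted measures.** Since $\Psi\le1+\|W\|_{\rm HS}$, Cauchy–Schwarz gives $\mathbb E\Psi\le N^{-40}$. For increasing $w$ and block diagonal $Q\succeq0$,
$$0\le\partial_\theta\,\mathbb Ew(W+\theta Q)\big|_{\theta=0}=\tfrac N2\,\mathbb E[w\operatorname{Tr}QW].$$
So $\langle W\rangle_w\succeq0$, and $\Psi(W)\le\Psi(W-\langle W\rangle_w)$. Hargé's inequality finishes the proof. ∎

## 3. The resolvent equation and Proposition A

We use the method of [17] in the presence of a weight. Let $w$ be a locally Lipschitz, translation invariant weight whose gradient grows at most polynomially. Suppose $K+\xi'$ is bounded below by a positive constant on its support. Drop the subscript $w$ and put
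$$R=(K+\xi')^{-1},\qquad\bar R_{xy}=\langle\operatorname{tr}R_{xy}\rangle,\qquad r=\bar R_{xx},\qquad m=\xi'-r .$$
Gaussian integration by parts gives
$$\langle W_xR_{xy}\rangle=-\big\langle\big(\operatorname{tr}R_{xx}+N^{-1}R_{xx}-2N^{-1}\nabla_x\ln w\big)R_{xy}\big\rangle .$$
Inserting this in $(K+\xi')R=1$, we obtain
$$(A+m)\bar R=1+\Xi,\qquad\Xi_{xy}=\operatorname{Cov}(\operatorname{tr}R_{xx},\operatorname{tr}R_{xy})+\frac1N\big\langle\operatorname{tr}[(R_{xx}-2\nabla_x\ln w)R_{xy}]\big\rangle.\tag{13}$$
Let $e=\max|\Xi_{xy}|$. If $m>0$, then
$$|\bar R_{xy}-(A+m)^{-1}_{xy}|\le e/m,\qquad\text{in particular}\quad|r-I_1(m)|\le e/m.\tag{14}$$
Let $\lambda=\max_x\|R_{xx}\|$, which bounds every $\|R_{xy}\|$ since $R\succ0$. The Brascamp–Lieb inequality gives
$$\operatorname{Var}(\operatorname{tr}R_{xy})\le\frac2{N^3}\sum_{x'}\langle\|R_{x'y}R_{xx'}\|_{\rm HS}^2\rangle\le\frac2{N^2}\langle\lambda^2\operatorname{tr}(R^2)_{xx}\rangle.\tag{15}$$

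**The error is controlled by $z_N'$.** Let $\xi\ge\xi_e-2s$, $H=K+\xi$, $w=\det_+H$ and $\xi'=\xi+s$. With $G=H^{-1}$ we have
$$\nabla_x\ln w=G_{xx},\qquad p:=z_N'(\xi)=\langle\operatorname{tr}G_{xx}\rangle,\qquad R\preceq G,\qquad R^2\preceq G/s .$$
On the support of $w$ we always have $\lambda\le1/s$. If also $\Psi\le2s$, then $5(H+s)\succeq K+\xi_e+3s$ and (7) give $\lambda\le C\Lambda$.

For each diagonal entry $G_{aa}$, the function $wG_{aa}$ is a principal minor of $H$ times $1_{H\succ0}$. It is again an increasing weight, so under it $\{\Psi>2s\}$ has probability at most $N^{-39}$ by Lemma 2. Hence $\langle\lambda^j\operatorname{tr}G_{xx}\rangle\le C\Lambda^jp$ for $j=1,2$. By (13) and (15),
$$e\le C\Big(\frac{\Lambda^2}{N^2s}+\frac\Lambda N\Big)p\le C\omega s\,p.\tag{16}$$

**Inside the spectrum.** Take $\xi=\xi_e-2s$ and put $\kappa=\mu_c-m=r-g_c+s\ge-1$. With $M=(A+\mu_c)^{-1}$, iterating (13) once gives
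$$\bar R=(M+\kappa M^2)(1+\Xi)+\kappa^2M^2\bar R .$$
Take the normalized trace, using $\operatorname{tr}M=g_c$, $\operatorname{tr}M^2=1$, $M^2\succeq c$ and $\bar R\succeq0$. The result is
$$s+c\kappa^2r\le C(1+|\kappa|)e .$$
If $\kappa\le2$, this gives $e\ge cs$. If $\kappa>2$, then $r\ge1$ and it gives $e\ge c$. In both cases (16) implies $p\ge c/\omega$.

**Outside the spectrum.** For $\xi\ge\xi_e$ we claim $p\ge g(\xi+2s)$. We may assume $p<g(\xi)$. Put $m_0=\xi-g(\xi)\ge\mu_c$. Since $0\le r\le p$, we have $m_0\le m\le m_0+2$ and $p\le I_1(m_0)\le C/m$. By (14) and (16), and because $\omega$ is small,
$$r\ge I_1(m)-C\omega s/m^2\ge I_1(m+s).$$
It follows that $m+s+I_1(m+s)\le\xi+2s$. As $g$ is decreasing, $p\ge r\ge I_1(m+s)\ge g(\xi+2s)$.

Both $z_N(\xi)$ and $z(\xi+2s)$ equal $\ln\xi+o(1)$ as $\xi\to\infty$. Integrating from infinity gives $z_N(\xi)\le z(\xi+2s)$. This proves Proposition A. ∎

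## 4. The resolvent near the edge

Now take the weight $w=(1-\Psi/s)_+\le1$. Its gradient has norm at most $1/s$ and vanishes almost everywhere on $\{\Psi=0\}$. By Lemma 2, $\mathbb Ew\ge1/2$ and $\langle\|\nabla\ln w\|_{\rm HS}\rangle\le N^{-90}$.

For $\eta\ge3s$ put $G_\eta=(K+\xi_e+\eta)^{-1}$. On the support of $w$, (7) gives
$$0\prec G_\eta\preceq\frac1{\eta-2s}\le\frac3\eta,\qquad\|(G_\eta)_{xy}\|\le C\Lambda.\tag{17}$$
Let $\mathcal P$ denote the block diagonal part of a matrix, and put $e_*=(\omega+\Lambda^{-1/3})\Lambda/N$.

**Lemma 3.** *For $G=G_{4s}$,*
$$\langle\operatorname{tr}\ln G^{-1}\rangle=z(\xi_e+4s)+O(e_*),\qquad\langle\operatorname{tr}G\rangle=g(\xi_e+4s)+O(e_*s^{-1/2}),$$
$$\langle\operatorname{tr}G^2\rangle\le Cs^{-1/2},\qquad\big\langle\operatorname{tr}[\mathcal P(G^2)^2]\big\rangle\ge c\Lambda s^{-3/2}.$$

*Proof.* **One resolvent.** Let $r_\eta,m_\eta,e_\eta$ be the quantities of Section 3 for $R=G_\eta$, and let $q_\eta=\langle\operatorname{tr}[(R_{xx})^2]\rangle$. Positivity gives $\|R_{xy}\|_{\rm HS}^2\le\|R_{xx}\|_{\rm HS}\|R_{yy}\|_{\rm HS}$. With $\lambda_\eta=\min\{\Lambda,1/\eta\}$, equations (13), (15) and (17) yield
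$$e_\eta\le C\Big(\frac{\lambda_\eta^2r_\eta}{N^2\eta}+\frac{q_\eta}N+\frac{N^{-90}}\eta\Big),\qquad q_\eta\le C\lambda_\eta r_\eta.\tag{18}$$
In particular $e_\eta\le C\omega s(1+r_\eta)$.

The function $m_\eta$ is continuous and tends to infinity with $\eta$. If $m_\eta=\mu_c$, then $r_\eta=g_c+\eta$, and (14) gives $\eta\le C\omega s(2+\eta)$, which is false. So $m_\eta>\mu_c$ for all $\eta\ge3s$. It follows that $r_\eta\le2$, $m_\eta\ge c(1+\eta)$ and $e_\eta\le C\lambda_\eta/N$.

By (14), $m_\eta+I_1(m_\eta)=\xi_e+\eta+O(e_\eta/m_\eta)$. The bound on $g'$ then gives
$$|r_\eta-g(\xi_e+\eta)|\le Ce_\eta\,\eta^{-1/2},\qquad\text{hence}\qquad|r_\eta-g_c|\le C\sqrt\eta.\tag{19}$$

To improve the bound on $q_\eta$, put $\eta_1=\Lambda^{-2/3}$. For $\eta\ge\eta_1$, (18) gives $q_\eta\le C\Lambda^{2/3}$. For $\eta<\eta_1$, split $G_\eta$ into the positive matrices $G_{\eta_1}$ and $G_\eta-G_{\eta_1}$. Then
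$$q_\eta\le2q_{\eta_1}+C\Lambda(r_\eta-r_{\eta_1})\le C\Lambda^{2/3}.$$
Thus $e_\eta\le C\min\{e_*,1/(N\eta)\}$. The second claim of the lemma is now (19). The first follows by integrating (19) from $4s$ to infinity, since $1/N\le e_*$.

By (15),
$$\operatorname{Var}\big(\operatorname{tr}(G_\eta)_{xy}\big)\le C\omega^2s.\tag{20}$$
Also $G_\eta^2\preceq\frac4\eta(G_{3\eta/4}-G_\eta)$ for $\eta\ge4s$. Together with (19) and (20), this gives
$$\big\langle[\operatorname{tr}(G_\eta^2)_{xx}]^2\big\rangle^{1/2}\le C\eta^{-1/2}\qquad(\eta\ge4s),\tag{21}$$
which contains the third claim.

**Two resolvents.** For a mode $k$ let $\chi=\operatorname{diag}(e^{ik\cdot x})$, which commutes with $W$, and write $Z'=\chi Z\bar\chi$ for any matrix $Z$. Put $r=r_{4s}$, $m=m_{4s}$, $M_1=(A+m)^{-1}$, and
$$T_k=\langle\operatorname{tr}GG'\rangle\ge0,\qquad\Pi_k=\langle\operatorname{tr}G'M_1\rangle .$$
For a fixed matrix $Z$, $\mathcal S(Z)=\mathbb E[WZW]$ is block diagonal with blocks $\operatorname{tr}Z_{xx}+N^{-1}(Z_{xx})^T$. Insert $G=M_1-M_1(W+r)G$ in $T_k$ and integrate by parts:
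$$(1-\Pi_k)T_k=\Pi_k+\big\langle\operatorname{tr}[(\mathcal S(G)-r)GG'M_1]\big\rangle+\big\langle\operatorname{tr}[GG'(\mathcal S(G'M_1)-\Pi_k)]\big\rangle+O(N^{-80}).$$

The rows of $M_1$ have bounded sums. So by (17) and (20), the operator norm of each block of $\mathcal S(G)-r$ and of $\mathcal S(G'M_1)-\Pi_k$ is $O(\omega\sqrt s)$ in $L^2$. The normalized trace norm of $(GG')_{xy}$ is at most $[\operatorname{tr}(G^2)_{xx}\operatorname{tr}(G^2)_{yy}]^{1/2}$, which is $O(s^{-1/2})$ in $L^2$ by (21). Therefore
$$(1-\Pi_k)T_k=\Pi_k+O(\omega).$$
By (14), and since $0<m-\mu_c\le C\sqrt s$,
$$\Pi_k=I_2(m)-\frac12\int_{k'}\big[\hat M_1(k'+k)-\hat M_1(k')\big]^2+O(\omega s)=1+O(\sqrt s+|k|^2).$$
It follows that $T_k\ge cs^{-1/2}$ whenever $|k|\le s^{1/4}$.

For $\eta\ge4s$, the matrix $D=G-G_\eta$ satisfies $0\preceq D\preceq G$ and $D\preceq\eta G^2$. From $\operatorname{tr}GG'=\operatorname{tr}DD'+\operatorname{tr}G_\eta G'+\operatorname{tr}DG_\eta'$ and (21),
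$$T_k\le\eta^2\langle\operatorname{tr}G^2G'^2\rangle+C(s\eta)^{-1/4}.$$
Taking $\eta$ to be a large constant times $s$ gives $\langle\operatorname{tr}G^2G'^2\rangle\ge cs^{-5/2}$ for $|k|\le s^{1/4}$.

Finally, $\operatorname{tr}[\mathcal P(G^2)^2]=\int_k\operatorname{tr}G^2G'^2$, and the integrand is nonnegative. The modes with $|k|\le s^{1/4}$ form a fraction at least $c/v(s)$ of all modes. This proves the fourth claim. ∎

## 5. Proof of Proposition B

We reveal all but a fraction $\epsilon\asymp\sqrt s$ of the disorder. We then shift the remaining part so as to stiffen the soft modes of the revealed part. This is a one-step adapted drift, in the spirit of [18].

**The revealed matrix.** Put $a=\sqrt{1-\epsilon}$ and
$$H_1=A+\mu_c+a^2g_c+aW .$$
Let tildes refer to the model with elastic constant $t/a$. Then $A+aW=a\tilde K$ and $a\tilde\xi_e=\min_{m>0}[m+a^2I_1(m)]$.

Near $\mu_c$ the function being minimized has curvature $\asymp1$, and at $\mu_c$ its slope is $\epsilon$. Its value at $\mu_c$ thus exceeds its minimum by an amount $\asymp\epsilon^2$. By continuity we can choose $\epsilon\asymp\sqrt s$ so that
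$$H_1=a(\tilde K+\tilde\xi_e+4s).$$
In the definition of $\tilde z$, this point has parameter $m=\mu_c/a$. Apply Section 4 to the tilded model, with its weight $w$. It gives
$$\langle\operatorname{tr}\ln H_1\rangle=\ell(\mu_c)+\tfrac12a^2g_c^2+O(e_*),\qquad\langle\operatorname{tr}H_1^{-1}\rangle=g_c+O(e_*/\epsilon),\tag{22}$$
$$\langle\operatorname{tr}H_1^{-2}\rangle\le C/\epsilon,\qquad\big\langle\operatorname{tr}[\mathcal P(H_1^{-2})^2]\big\rangle\ge c\Lambda/\epsilon^3.\tag{23}$$
On the support of $w$, (17) gives $H_1\succeq s$ and $\|\mathcal P(H_1^{-2})\|\le C\Lambda/s$.

The matrix $W+X$ has the law of $a(W+X)+Y_\epsilon$, with $Y_\epsilon$ independent. Apply (6) with $\alpha=a(\beta+g_c)$, insert $w\le1$, and use Jensen's inequality. We obtain
$$F_N(\mu)\ge-\frac{a^2}2(\beta+g_c)^2+\Big\langle\frac1{Nn}\ln\mathbb E_Y{\det}_+(H_1-\epsilon\beta+Y_\epsilon)\Big\rangle-\frac{2\ln N}N.\tag{24}$$

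**The shift.** Define
$$U=\frac{\beta\epsilon^2}{2N}\,\mathcal P(H_1^{-2})\succeq0 .$$
Then $\|U\|\le C\beta\omega s$, so $U\preceq H_1$ when $\beta\le c_2/\omega$ with $c_2$ small.

For fixed $W$, apply Lemma 1 with $H=H_1+U$ and $Q=\epsilon\beta+U$. We estimate the resulting terms by
$$\operatorname{tr}\ln H-\operatorname{tr}UH^{-1}\ge\operatorname{tr}\ln H_1,$$
$$\operatorname{tr}H^{-1}\le\operatorname{tr}H_1^{-1}-\tfrac12\operatorname{tr}UH_1^{-2},$$
$$\frac{\|Q\|_*^2}{Nn}\le\epsilon^2\beta^2+2\epsilon\beta\operatorname{tr}U+N\operatorname{tr}U^2 .$$
The first is concavity of $\ln\det$. The second follows from $(1+y)^{-1}\le1-y/2$ on $[0,1]$, applied to $H_1^{-1/2}UH_1^{-1/2}$. The third follows from the definition of $\|\cdot\|_*$.

The quantity averaged in (24) is therefore at least
$$\operatorname{tr}\ln H_1-\epsilon\beta\operatorname{tr}H_1^{-1}-\frac{\epsilon\beta^2}2+\frac{\beta^2\epsilon^3}{8N}\operatorname{tr}[\mathcal P(H_1^{-2})^2]-\frac{\beta^2\epsilon^2}{2N}\operatorname{tr}H_1^{-2}.$$
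By (22), the averages of the first three terms combine with the first term of (24) to give $F(\mu)+O((1+\beta)e_*)$. By (23), the last two contribute at least $\beta^2(c\Lambda-C\epsilon)/N$, where $C\epsilon$ is negligible beside $c\Lambda$. Since $\Lambda/N=\omega s$ and $e_*\le\omega s(\omega+s^{1/12})$, Proposition B follows. ∎

## 6. Arbitrarily large volumes

Let $L>N^2$. On the lattice of side $L$, let $\mathcal F^{(L)}(y)$ denote any one of
$$F_N(y),\qquad z_N(y),\qquad\frac1{Nn}\ln\mathbb P(K+y\succeq0).$$
Each is increasing in the matrix $A+y$. As in Section 1, if $y$ is replaced by a site-dependent potential, each is at most its value at the spatial mean of that potential.

Place $\lfloor L/N\rfloor^d$ disjoint cubes of side $N$ in the lattice. They cover a fraction $\vartheta=1-O(1/N)$ of the sites. Let $A^\oplus$ act as the periodic operator $-t\Delta$ in each cube, and as multiplication by $5$ on the uncovered sites. Let $\Gamma$ consist of the uncovered sites and the faces of the cubes. Then
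$$-C1_\Gamma\preceq A-A^\oplus\preceq C1_\Gamma,\qquad|\Gamma|\le Cn/N .$$

For $A^\oplus$ the expectations factorize over cubes and uncovered sites. For $-1\le y\le3$, each uncovered site contributes a factor $e^{O(N)}$. This follows from $\det_+H\le e^{\operatorname{Tr}H}$ and from $\|W_x\|+|\zeta_x|\le3$ with probability at least $1/2$.

For a lower bound on $\mathcal F^{(L)}$, use $A+C1_\Gamma\succeq A^\oplus$ and average $C1_\Gamma$ over the large lattice. For an upper bound, use $A\preceq A^\oplus+C1_\Gamma$ and average it over each cube. For $0\le y\le2$ this gives
$$\vartheta\,\mathcal F^{(N)}\Big(y-\frac CN\Big)-\frac CN\le\mathcal F^{(L)}(y)\le\vartheta\,\mathcal F^{(N)}\Big(y+\frac CN\Big)+\frac CN .$$

By comparison of Riemann sums, the values of $\mu_c$, $\xi_e$ and $F$ for the sides $L$ and $N$ differ by $O(1/N)$. The values of $\sigma$, and of $v(s)$ for $s\ge N^{-4/5}$, are the same for both sides. Errors of order $1/N$ are negligible beside $\sigma/\ln N$, beside $s$, and beside $Ns^3v(s)$.

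Thus (4), used with $\beta_0/2$, and Theorem 3 pass from the side $N$ to the side $L$. This completes the proofs of Theorems 2 and 3. ∎
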